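# A Short Proof of the Mistake Bound for Banditron with a Learned Tradeoff Parameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online multi-class prediction in which the learner is told only whether its prediction was right. Valizadegan, Jin and Wang [6] gave three rules that let the Banditron algorithm learn its exploration parameter from this feedback, with a mistake bound for each. We give a short, self-contained proof of their main bound. The original proof estimates two unobserved indicators and then controls three randomly weighted sums. We replace this part by numbering the errors of the greedy classifier: at the $j$-th error, the exploration parameter is at least a deterministic function of $j$. The resulting bound has the same hypotheses as the original and one term fewer. The bounds for the other two rules follow from the same count.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Learning

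**General Terms:** Theory, Algorithms

**Keywords:** Banditron, Mistake Bounds, Bandit Feedback, Adaptive Exploration

## 1. INTRODUCTION

A learner with bandit feedback finds out the label of an example only by guessing it. Banditron [4] therefore predicts a uniformly random label with probability $\gamma$, and otherwise follows its linear classifier. Both extremes are costly. A large $\gamma$ wastes predictions, while a small $\gamma$ gives the update a second moment of about $K/\gamma$ whenever the classifier is wrong, where $K$ is the number of classes.

Valizadegan, Jin and Wang [6] compute $\gamma$ in each trial from the feedback so far, using concave functions that they call good support functions. Their main result, Theorem 3 of [6], bounds the expected number of mistakes for the most general of their rules. The difficulty is that the parameter is now random and correlated with the errors of the classifier.

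This correlation is easy to handle one run at a time. Every error of the classifier increases a counter kept by the rule, whichever label is sampled. So the counter is at least $j-1$ at the $j$-th error, and the cost of that error is at most the $j$-th term of a fixed sequence. All other trials cost at most one each. The standard Perceptron argument turns this count into the theorem.

Section 2 discusses earlier work. Section 3.1 gives the Perceptron argument, and Section 3.2 proves the main theorem. Sections 3.3 and 3.4 treat the two remaining rules. Section 4 compares the proofs, and Section 5 concludes.

## 2. RELATED WORK

Kakade, Shalev-Shwartz and Tewari introduced Banditron and analyzed it for a fixed parameter [4]. They adapted Novikoff's argument [5], which bounds the inner product of the weights with a comparator from both sides. Bubeck and Cesa-Bianchi give an exposition [3, Section 4.4]. Our Theorem 1 is their argument with a cruder estimate of the update, and we claim no novelty for it.

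Tuning a parameter by observed performance, and comparing the resulting sum with an integral, is familiar from the self-confident algorithms of Auer, Cesa-Bianchi and Gentile [1]. The rules studied here, the good support functions, and the telescoping step in (3) below come from [6]. Beygelzimer, Orabona and Zhang [2] analyzed an adaptive exploration rate for a second-order algorithm. They and van der Hoeven [7] obtained regret of order $\sqrt T$, up to logarithms, for other algorithms and surrogate losses. These results do not cover the rules of [6], and we know of no earlier proof of its Theorem 3 besides the original. Our contribution is the shorter treatment of the learned parameter.

## 3. BOUNDING THE MISTAKES BY COUNTING GREEDY ERRORS

### 3.1 Preliminaries

Fix $T\ge1$, $K\ge2$, and examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{1,\dots,K\}$ with $\|\mathbf x_t\|_2\le1$. We write $[\cdot]$ for an indicator, $\mathbf 1_k$ for the $k$-th basis vector of $\mathbb R^K$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|_F$ for the Frobenius inner product and norm.

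**Algorithm 1: Banditron [4] with a varying parameter**

Start from $W_0=0\in\mathbb R^{d\times K}$. For $t=1,\dots,T$:

1. Receive $\mathbf x_t$ and compute the greedy label $\hat y_t=\arg\max_k (W_{t-1}^\top\mathbf x_t)_k$.
2. Choose $\gamma_t\in(0,1/2]$ as a function of what has been observed.
3. Draw $\tilde y_t$ with probabilities $p_k=(1-\gamma_t)[k=\hat y_t]+\gamma_t/K$.
4. Predict $\tilde y_t$ and observe $[\tilde y_t=y_t]$.
5. Set $W_t=W_{t-1}-\mathbf x_t\delta_t^\top$, where $\delta_t=\mathbf 1_{\hat y_t}-\mathbf 1_{\tilde y_t}[\tilde y_t=y_t]/p_{\tilde y_t}$.

Let $M=\sum_t[\tilde y_t\ne y_t]$ be the number of mistakes, and let $G=\{t:\hat y_t\ne y_t\}$ be the set of *greedy errors*. Throughout, $U=(\mathbf u_1,\dots,\mathbf u_K)$ is an arbitrary fixed classifier, with hinge losses

$$\ell_t(U)=\max\Big(0,\;1+\max_{k\ne y_t}\mathbf u_k^\top\mathbf x_t-\mathbf u_{y_t}^\top\mathbf x_t\Big),\qquad H=\sum_{t=1}^T\ell_t(U).$$

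The symbol $\mathrm E_t$ denotes expectation given everything that precedes the draw of $\tilde y_t$.

**THEOREM 1.** *Algorithm 1 satisfies*

$$\mathrm E[M]\le H+\mathrm E\sum_{t=1}^T\gamma_t+|U|_F\sqrt{T+\mathrm E\sum_{t\in G}\frac K{\gamma_t}}.\tag{1}$$

PROOF. Write $\delta_t=\mathbf 1_{\hat y_t}-Z_t\mathbf 1_{y_t}$, where $Z_t=[\tilde y_t=y_t]/p_{y_t}$. Since $\mathrm E_tZ_t=1$, any matrix $V=(\mathbf v_1,\dots,\mathbf v_K)$ determined before the draw satisfies

$$\mathrm E_t\langle V,W_t-W_{t-1}\rangle=(\mathbf v_{y_t}-\mathbf v_{\hat y_t})^\top\mathbf x_t .$$

For $V=U$, this is at least $[t\in G]-\ell_t(U)$, by the definition of the loss. For $V=W_{t-1}$, it is at most $0$, by the definition of $\hat y_t$. Expanding the square therefore gives $\mathrm E_t|W_t|_F^2\le|W_{t-1}|_F^2+\mathrm E_t\|\delta_t\|_2^2$. Summing both facts over $t$ and using Cauchy–Schwarz, we get

$$\mathrm E|G|-H\le\mathrm E\langle U,W_T\rangle\le|U|_F\sqrt{\mathrm E|W_T|_F^2}\le|U|_F\sqrt{\sum_{t=1}^T\mathrm E\|\delta_t\|_2^2}.\tag{2}$$

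If $t\notin G$, then $p_{y_t}\ge1/2$, so $\|\delta_t\|_2=|1-Z_t|\le1$. If $t\in G$, then $\mathrm E_t\|\delta_t\|_2^2=1+\mathrm E_tZ_t^2=1+K/\gamma_t$. Finally, a mistake requires $t\in G$ or $\tilde y_t\ne\hat y_t$, so $\mathrm E[M]\le\mathrm E|G|+\mathrm E\sum_t\gamma_t$. $\square$

**Remark I:** The preliminary bounds of [6] are not needed below, but they also follow from (2). For $t\notin G$ we have $\mathrm E_t\|\delta_t\|_2^2=1/p_{y_t}-1\le2\gamma_t$, and for $t\in G$ we have $1+K/\gamma_t\le2K/\gamma_t$. So the last term of (1) may be replaced by either side of

$$|U|_F\sqrt{2S}\le\tfrac12|U|_F^2+S,\qquad S=\mathrm E\Big[\sum_{t\notin G}\gamma_t+\sum_{t\in G}\frac K{\gamma_t}\Big].$$

The left side gives inequality (2) of [6], and the right side implies Theorem 1 of [6].

The rules of [6] use the observable quantities

$$\mu_t=2[\hat y_t=\tilde y_t=y_t],\qquad\tau_t=1-[\hat y_t=\tilde y_t=y_t],$$

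through the counters $A_t=\sum_{i=1}^t\tau_i$ and $B_t=\sum_{i=1}^t(1+\mu_i)$, where $A_0=B_0=0$.

**DEFINITION 2** ([6]). *A differentiable $\omega:[0,\infty)\to\mathbb R$ is a* good support function *with constants $L$ and $\rho\ge1$ if it is concave, $\omega(0)\ge0$, and for all $z,s\ge0$,*

$$0<\omega'(z)\le L,\qquad\omega'(z)\le\rho^s\omega'(z+s).$$

By concavity, $\omega'$ is non-increasing and $\omega'(j)\le\omega(j)-\omega(j-1)$. Hence, for every integer $n\ge1$,

$$\frac1\rho\sum_{j=1}^{n}\omega'(j-1)\le\sum_{j=1}^n\omega'(j)\le\omega(n).\tag{3}$$

### 3.2 The Bound for the Rule using $\mu_t$ and $\tau_t$

Let $\omega_1,\omega_2$ be good support functions with constants $\rho_1,\rho_2$, and suppose $\omega_1'\ge\omega_2'$ everywhere. The main rule of [6] is

$$\gamma_t=\frac{\omega_2'(B_{t-1})}{2\omega_1'(A_{t-1})}.\tag{4}$$

We always have $A_{t-1}\le t-1\le B_{t-1}\le3T$. In particular, $\gamma_t\in(0,1/2]$.

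**THEOREM 3.** *Algorithm 1 with rule (4) satisfies*

$$\mathrm E[M]\le H+\frac{\rho_2\,\omega_2(T)}{2\omega_1'(T)}+|U|_F\sqrt{\frac{2\rho_1K\,\omega_1(2T)}{\omega_2'(3T)}}.$$

PROOF. We bound the two sums in (1) on every run. In every trial, $\gamma_t\le\omega_2'(t-1)/(2\omega_1'(T))$.

Now let $t$ be the $j$-th element of $G$. Each earlier greedy error $i$ has $\tau_i=1$, so $A_{t-1}\ge j-1$. Hence $K/\gamma_t\le2K\omega_1'(j-1)/\omega_2'(3T)$.

Sum the first estimate over $t\le T$ and the second over $j\le|G|\le T$. By (3),

$$\sum_{t=1}^T\gamma_t\le\frac{\rho_2\,\omega_2(T)}{2\omega_1'(T)},\qquad\sum_{t\in G}\frac K{\gamma_t}\le\frac{2\rho_1K\,\omega_1(T)}{\omega_2'(3T)}.\tag{5}$$

Insert (5) into (1). Replacing $\omega_1(T)$ by $\omega_1(2T)$ absorbs the term $T$ under the root, because $\omega_1(2T)-\omega_1(T)\ge T\omega_1'(2T)\ge T\omega_2'(3T)$. $\square$

**Remark II:** Under the same hypotheses, Theorem 3 of [6] states that

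$$\mathrm E[M]\le H+\frac{\rho_2\,\omega_2(T)}{2\omega_1'(T)}+|U|_F\left(\sqrt{\frac{2\rho_1K\,\omega_1(3T)}{\omega_2'(3T)}}+\rho_2\sqrt{\frac{\omega_2(2T)}{2\omega_1'(2T)}}\right).$$

This follows at once from our Theorem 3, since $\omega_1(2T)\le\omega_1(3T)$. The second square root is unnecessary.

The proof of the main theorem is now complete. The next statement implies Corollary 4 of [6].

**COROLLARY 4.** *Let $\omega_i(z)=(1+z)^{\lambda_i}$, where $\lambda_1,\lambda_2\in(0,1]$ and $\lambda_1=\lambda_2+1/3$. With $\rho_2=e^{1-\lambda_2}$, rule (4) gives*

$$\mathrm E[M]\le H+\frac{\rho_2}{2\lambda_1}(1+T)^{2/3}+|U|_F\sqrt{\frac{\rho_2e^{1/3}K}{\lambda_2}}\,(1+3T)^{2/3}.$$

PROOF. We have $\omega_1'\ge\omega_2'$ and $\omega_i'(z)/\omega_i'(z+s)\le(1+s)^{1-\lambda_i}\le e^{(1-\lambda_i)s}$. So Theorem 3 applies with $\rho_i=e^{1-\lambda_i}$. In its last term, use $\omega_1(2T)\le(3/4)^{1/3}\omega_1(3T)$ and $2(3/4)^{1/3}\rho_1=(6/e)^{1/3}\rho_2\le e^{1/3}\rho_2$. $\square$

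### 3.3 The Bound for the Rule using $\mu_t$

For one good support function $\omega$ with constants $L$ and $\rho$, the second rule is

$$\gamma_t=\frac{\omega'(B_{t-1})}{2L}.\tag{6}$$

**THEOREM 5.** *Algorithm 1 with rule (6) satisfies*

$$\mathrm E[M]\le H+\frac{\rho\,\omega(T)}{2L}+|U|_F\left(\rho\sqrt{\frac{\omega(2T)}{2L}}+\sqrt{\frac{2KLT}{\omega'(3T)}}\right).$$

PROOF. Call the two terms in parentheses $a$ and $b$. Rule (6) is rule (4) with $\omega_1(z)=Lz$, $\rho_1=1$ and $\omega_2=\omega$. So (1) and (5) give the claim with $\sqrt{T+b^2}$ in place of $a+b$. By (3), $\omega(2T)\ge2T\omega'(3T)$. Hence $ab\ge T$, and $T+b^2\le(a+b)^2$. $\square$

This is Theorem 5 of [6] with the loss term $H$ restored. That term is missing from the display there, but appears in its Corollary 6.

### 3.4 The Bound for the Rule using $\tau_t$

For $\omega_1,\omega_2$ as in Section 3.2, the third rule is

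$$\gamma_t=\frac{\omega_2'(t)}{2\omega_1'(A_{t-1})}.\tag{7}$$

Again $\gamma_t\in(0,1/2]$, because $A_{t-1}\le t$.

**THEOREM 6.** *Algorithm 1 with rule (7) satisfies*

$$\mathrm E[M]\le H+\mathrm E\left[\frac{\omega_2(T)}{2\omega_1'(A_T)}\right]+|U|_F\left(\sqrt{\frac{\omega_2(T)}{2\omega_1'(T)}}+\sqrt{\frac{2\rho_1K\,\omega_1(T)}{\omega_2'(T)}}\right).$$

PROOF. Call the two terms in parentheses $a$ and $b$. Since $A_{t-1}\le A_T$, inequality (3) gives $\sum_t\gamma_t\le\omega_2(T)/(2\omega_1'(A_T))$. At the $j$-th greedy error, $K/\gamma_t\le2K\omega_1'(j-1)/\omega_2'(T)$, so $\sum_{t\in G}K/\gamma_t\le b^2$. Finally, $\omega_i(T)\ge T\omega_i'(T)$ gives $ab\ge T$, so $T+b^2\le(a+b)^2$. Now apply (1). $\square$

Theorem 7 of [6] is printed with $|G|$ in place of $M$ and with no expectation on the second term. That version also holds, since by (2) the bound applies to $\mathrm E|G|$ with the second term deleted.

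## 4. COMPARISON WITH THE ORIGINAL PROOF

The proof of the main theorem consists of Theorem 1, inequality (3), and the count in Theorem 3. It invokes no result from the literature. The table sets it beside the original.

| Step | Proof in [6] | This proof |
|---|---|---|
| Basic inequality | Gradient descent bound, then rescaling of the loss and comparator, then optimization of the scale | Cauchy–Schwarz, as in [4] |
| Size of the update | Lemma 5 of [4] | Computed directly, with only $\lVert\delta_t\rVert_2\le1$ used outside $G$ |
| Unobserved indicators | Two biased estimators, each compared with an indicator in conditional expectation | $\tau_t=1$ on $G$ |
| Sums | Three inequalities between random sums, two with random increments | The deterministic sum (3), used twice |
| Final bound | Two square roots | One square root |

Importing the fixed-parameter analysis of [4] into the original proof would shorten only its first step. The estimators and the randomly weighted sums disappear because we bound the trials outside $G$ by a constant and index the others by their rank in $G$. The proof uses nothing about $\mu_t$ except $0\le\mu_t\le2$.

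The argument also settles a point about constants. Substituting Proposition 2 of [6] into inequality (2) of [6] leaves a factor $\sqrt2$ in front of the square roots, and the proof of Theorem 3 there does not explain its removal. Remark II shows that the printed constants are valid.

## 5. CONCLUSION

We proved the main mistake bound of [6], in a slightly stronger form, from the Perceptron argument and a count of the greedy errors. The same count covers the other two rules of that paper. It can be applied to any rule that guarantees a known amount of exploration after a given number of greedy errors. A natural next question is whether it also simplifies the analysis of adaptive exploration for second-order algorithms.
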